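# Age of Information in Ultra-Dense IoT Systems: The Large Finite Game with Capped Waiting Rates Has a Unique Pure Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Internet of Things (IoT) devices that share $M$ channels under idealized carrier sense multiple access (CSMA), with Poisson arrivals and exponential transmission times of a common rate. Each device chooses a constant waiting rate to minimize its average age of information (AoI) or average peak AoI under an energy budget. For identical devices, Zhou and Saad obtained a unique mean-field equilibrium (MFE) in two parameter cases and no MFE in a third. We show that the third case never occurs. The MFE exists and is unique, also with device-dependent arrival rates, costs and budgets, whenever probing has a cost or the rates are capped. Our main result concerns the finite game played with the true AoI. If $N/M$ and the other parameters stay in fixed ranges and the waiting rates have a fixed cap, this game has exactly one pure Nash equilibrium for every sufficiently large $N$. It lies within $O(1/N)$ of the MFE, this order is attained, and a damped local update rule converges to it geometrically. When the probing costs are bounded below and the uncapped MFE rates are bounded, an equilibrium within $O(1/N)$ of the MFE also exists without a cap. Uniqueness without a cap is proved under a further explicit condition.

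**Index Terms:** Internet of things, age of information, CSMA, Nash equilibrium, mean-field game.

## 1 Introduction

Monitoring applications of the IoT depend on how recent the information at each receiver is, and the AoI [2] measures this directly. When many battery-powered devices share a set of channels without a scheduler, each must decide how aggressively to contend. Faster probing shortens its own wait, but it uses energy and leaves fewer channels to the others. The devices therefore play a game whose objectives and constraints both depend on the stationary law of a very large Markov chain. We ask whether this game has a well-defined outcome, and whether a mean-field calculation predicts it.

### 1.1 Existing Works

The related work falls into three groups. The first analyzes or optimizes the AoI of CSMA networks [3]–[5]. The second treats access as a game. Slotted AoI games are studied in [6] and [7], and an age-aware mean-field model of satellite access in [9]. Narasimha, Shakkottai and Ying [8] analyze a mean-field game for a three-state multichannel probing model close to ours, with an objective other than the AoI.

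The closest work is that of Zhou and Saad [1], whose model we use. Their main equilibrium result [1, Theorem 3] concerns identical devices in the mean-field limit. It gives a unique MFE with an infinite rate in Case 1, a unique MFE with a finite rate in Case 2, and no MFE in Case 3. They also give a sufficient condition for best responses to converge.

The third group bounds mean-field errors by comparing generators. Errors of order $1/N$ and their leading coefficients are obtained in [10]–[12], and bounds uniform in time in [14]. Heterogeneous populations are treated on finite horizons in [13] and in steady state in [15] and [16]. Couplings for weakly interacting jump processes are developed in [17].

Two questions remain after these works. First, the classification in [1] covers only identical devices and leaves a case without an equilibrium. Second, to our knowledge, exact equilibria of the finite AoI game have not been shown to exist, to be unique, or to approach the MFE. Convergence theorems such as [18] concern differential games with a different structure, and in general an MFE need not be a limit of finite-player equilibria [19]. An error bound on the costs does not settle the second question, since a small error can create or destroy exact equilibria. One must also control how the error varies with the strategies.

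### 1.2 Contributions

We allow arrival rates, energy costs, budgets and AoI metrics to differ from device to device.

- **Mean-field game.** If probing has a cost or the rates are capped, there is exactly one MFE. Case 3 of [1] is empty (Theorem 3).
- **Finite game.** For parameters in fixed ranges, any fixed cap, and all large $N$, the game with the true AoI has exactly one pure Nash equilibrium, among symmetric and asymmetric profiles alike. It is within $O(1/N)$ of the MFE (Theorem 4), and this order is sharp (Proposition 2).
- **Removal of the cap.** If the probing costs are bounded below and the uncapped MFE rates are bounded, as in Case 2 of [1], existence and the $O(1/N)$ bound hold without a cap. So does uniqueness, under a further explicit condition (Theorem 4).
- **Convergence.** In the large capped game, a damped rule that uses only each device's own probe outcomes reaches the equilibrium from any initial estimates (Proposition 1).

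The proofs use the generator comparison of [10]–[13], and Lemma 4 below is an estimate of that known type. We combine it with a global Lyapunov function of the classical Lur'e–Popov form [20] and with a coupling that needs no weak-interaction assumption. Together they bound the derivatives of the mean-field error with respect to all $N$ strategies.

Section 2 describes the model, and Section 3 analyzes the true AoI. Section 4 contains the equilibrium results, Section 5 works out two examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 System Model

There are $N$ devices and $M$ identical channels, and $\gamma=N/M$. Each device is idle ($I$), waiting ($W$) or in service ($S$). Let $X_{nq}$ indicate that device $n$ is in state $q$. The fraction of idle channels is
$$f(X)=1-\frac1M\sum_nX_{nS}\ge0 .$$
A waiting device probes a uniformly chosen channel at rate $w_n$ and takes it if it is idle. As in the Markov model of [1], device $n$ moves according to
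$$I\xrightarrow{\ \lambda_n\ }W\xrightarrow{\ w_nf(X)\ }S\xrightarrow{\ \mu\ }I. \tag{1}$$
Packets arrive at rate $\lambda_n$ in every state. A new packet replaces a waiting one. During service, it either replaces the packet being sent (preemption) or is dropped (no preemption).

For $w\in(0,\infty)^N$ the chain is finite and irreducible. We write $\pi(G)$ for the stationary mean of $G$. The objective $J_n(w)$ of device $n$ is its long-run average AoI or average peak AoI in this chain, with or without preemption. Each device may use any of these four metrics.

Device $n$ pays $C_{s,n}$ per probe, $C_{w,n}$ per unit of waiting time, and $C_{t,n}$ per unit of transmission time. Its budget is $\hat C_n>C_{w,n}$, and its constraint is
$$(C_{s,n}w_n+C_{w,n})\,\pi(X_{nW})+C_{t,n}\,\pi(X_{nS})\le\hat C_n. \tag{2}$$
We keep both sensing costs because the energy formula displayed in [1] charges for waiting time, whereas its Lemma 1 and Theorem 3 correspond to a charge per probe. Comparisons with those two results take $C_{w,n}=0$.

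Put $u_n=1/w_n$ and $\sigma_n=1/\lambda_n+1/\mu$. We regard functions of $w$ also as functions of $u$. Let $r_n$ be the delivery rate of device $n$, and let
$$p_n=\pi(X_{nW}f)/\pi(X_{nW})$$
be the fraction of its probes that succeed. Flow balance gives
$$\pi(X_{nI})=\frac{r_n}{\lambda_n},\quad \pi(X_{nW})=\frac{r_nu_n}{p_n},\quad \pi(X_{nS})=\frac{r_n}{\mu},\quad \frac1{r_n}=\sigma_n+\frac{u_n}{p_n}. \tag{3}$$

Our large-$N$ results use the following assumption, in which $K\ge1$ is arbitrary but fixed.

**Assumption 1.** The numbers $\gamma$, $\mu$, $\lambda_n$ and $\hat C_n-C_{w,n}$ lie in $[1/K,K]$. The costs $C_{s,n}$, $C_{w,n}$ and $C_{t,n}$ lie in $[0,K]$.

We write $\mathcal W=[\underline w,\bar w]^N$ for a box of rates with $0<\underline w\le\bar w<\infty$, and $\partial_m=\partial/\partial w_m$. The positive constants $c$, $C$, $N_0$ and those in $O(\cdot)$ may change from line to line. They depend only on $K$ and on the bounds imposed on the rates.

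## 3 Analysis of the Average AoI and the Average Peak AoI

In this section we express the true AoI through an absorbing chain. We then show that, in a large system, it decreases with the device's own rate.

### 3.1 An Exact Representation

Start the system in stationarity, and call the packet held by device $n$ at time $0$ *old*. Let $Z_t$ be the state of this device, with the marks $W^\circ$ and $S^\circ$ used while it holds the old packet. Send $Z_t$ to an absorbing state $\dagger$ when a packet that arrived after time $0$ is delivered. With $k=w_nf(X)$, the transitions are:

- $I\to W$ and $W^\circ\to W$ at rate $\lambda_n$;
- $W^\circ\to S^\circ$ and $W\to S$ at rate $k$;
- $S^\circ\to I$ and $S\to\dagger$ at rate $\mu$;
- under preemption only, $S^\circ\to S$ at rate $\lambda_n$.

The AoI at time $t$ exceeds $t$ exactly when $Z_t\ne\dagger$. A packet older than $t$ is in service at time $t$ exactly when $Z_t=S^\circ$. By stationarity, the integrals of these two probabilities are the mean AoI and the mean of $X_{nS}$ times the age of the packet in service. Deliveries occur at rate $\mu X_{nS}$, and a peak is an inter-delivery time plus the age of the previously delivered packet at its delivery. Hence the average AoI and the average peak AoI are
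$$\bar\Delta_n=\mathbb E\int_0^\infty\mathbf 1\{Z_t\ne\dagger\}\,dt,\qquad
\bar\Delta^p_n=\frac1{r_n}\Big(1+\mu\,\mathbb E\int_0^\infty\mathbf 1\{Z_t=S^\circ\}\,dt\Big). \tag{4}$$

**Lemma 1.** Suppose that all devices other than $n$ use rates at most $\bar w<\infty$, and put $\omega_n=\mu^{-1}\big(1+(\mu+\gamma\bar w)/w_n\big)$. From any state, the mean time until $Z_t=\dagger$ is at most $2(\sigma_n+\omega_n)$. Moreover,
$$r_n\ge\frac1{\sigma_n+\omega_n},\qquad \frac1{2w_n}\le J_n\le2(\sigma_n+\omega_n).$$

*Proof.* Consider the function that equals $(\mu+\gamma\bar w)/w_n+1-f(X)$ while device $n$ waits, and $0$ afterwards. During the wait its drift is at most
$$\gamma\bar wf-\mu(1-f)-(\mu+\gamma\bar w)f=-\mu .$$
The mean remaining wait is therefore at most $\omega_n$ from any state. A cycle of (1) has mean length at most $\sigma_n+\omega_n$, which bounds $r_n$. Absorption takes at most two cycles, and a peak spans at most two cycles. Finally, both metrics are at least half the mean inter-delivery time, and $r_n\le w_n$. ∎

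### 3.2 Comparison with the Mean-Field Formulas

Let $g_n(k)$ be the metric of device $n$ when the rate of $W\to S$ is a constant $k>0$. By [1, Theorem 1], with $\lambda=\lambda_n$, the average peak AoI is then $\sigma_n+1/k+T(k)$, where
$$T(k)=\frac1\mu+\frac1{\lambda+k}\ \text{ without preemption},\qquad
T(k)=\frac1{\lambda+\mu}\Big(1+\frac\mu{\lambda+k}\Big)\ \text{ with preemption}.$$
The average AoI is this quantity minus $(\lambda+k+\mu)/(\lambda k+k\mu+\lambda\mu)$. In all four cases $g_n'<0$, because $T'<0$ and
$$\frac{(\lambda+\mu)^2-\lambda\mu}{(\lambda k+k\mu+\lambda\mu)^2}<\frac1{k^2}.$$

The mean-field idle fraction $\varphi=\varphi(w)$ is the unique root in $(0,1)$ of $\Theta(\varphi,u)=1$, where
$$\Theta(f,u)=f+\frac1{\mu M}\sum_n\frac1{\sigma_n+u_n/f}. \tag{5}$$
On $\mathcal W$ we have $1-\varphi\le\gamma\bar w\varphi/\mu$. Also $\partial\Theta/\partial f\ge1$, so under Assumption 1,
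$$\varphi\ge\varphi_0:=\frac{\mu}{\mu+\gamma\bar w},\qquad |\partial_m\varphi|\le\frac CN. \tag{6}$$

**Theorem 1.** Under Assumption 1, for $N\ge N_0$, all $w\in\mathcal W$ and all $n$,
$$|J_n(w)-g_n(w_n\varphi(w))|\le C/N,\qquad \partial_nJ_n(w)\le-c .$$

*Proof.* See Appendix B. ∎

The second inequality is the one needed for exact equilibria. It accounts for the reaction of all other devices to a change of $w_n$.

## 4 A Game Framework for AoI Minimization

### 4.1 The Finite Game and Its Mean-Field Version

Fix a cap $\bar w\in(0,\infty]$ and put $u_0=1/\bar w$. In the finite game, each device chooses a finite rate $0<w_n\le\bar w$. A profile is a (pure) *Nash equilibrium* if each $w_n$ minimizes $J_n(\cdot,w_{-n})$ among the rates that satisfy the constraint (2) of device $n$. Infinite rates are excluded, since a device that found all channels busy would probe infinitely often. Unlike [1], we use the true AoI in this game, without substituting the formulas $g_n$.

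Define
$$\alpha_n=\frac{C_{s,n}}{\hat C_n-C_{w,n}},\qquad
\beta_n=\frac{C_{t,n}/\mu-\sigma_n\hat C_n}{\hat C_n-C_{w,n}},\qquad
U_n(y)=\max\{u_0,\ \alpha_n+\beta_ny\}.$$

**Lemma 2.** For every $N$, $M$ and $w$, the constraint (2) is equivalent to $u_n\ge\alpha_n+\beta_np_n$.

*Proof.* By (3), dividing (2) by $r_n$ gives
$$\frac{C_{s,n}+C_{w,n}u_n}{p_n}+\frac{C_{t,n}}\mu\le\hat C_n\Big(\sigma_n+\frac{u_n}{p_n}\Big).$$
Multiply by $p_n$ and rearrange. ∎

In the mean-field game, a device faces a constant idle fraction $f>0$ and minimizes $g_n(w_nf)$ subject to $u_n\ge\alpha_n+\beta_nf$. As in [1], it may choose $w_n=\infty$ if there is no cap. Since $g_n'<0$, its unique best response is $u_n=U_n(f)$. An *MFE* is therefore a pair $(w^*,f^*)$ with $f^*\in(0,1)$ and
$$u_n^*=U_n(f^*)\ \text{ for all }n,\qquad \Theta(f^*,u^*)=1. \tag{7}$$
Nothing is lost by excluding $f^*=0$ when probing has a cost or the rates are capped. All admissible rates are then finite at $f^*=0$, and finite rates produce a positive idle fraction.

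The two games are linked by the error $\eta_n(w)=p_n(w)-\varphi(w)$.

**Theorem 2.** Under Assumption 1, for $N\ge N_0$ and all $w\in\mathcal W$,
$$\max_n|\eta_n(w)|\le\frac CN,\qquad \max_m\sum_{n=1}^N|\partial_m\eta_n(w)|\le\frac CN.$$

*Proof.* See Appendix C. ∎

The second bound holds after summing over all $N$ devices. Hence $\eta$ has Lipschitz constant $O(1/N)$ in the $\ell^1$ norm, which will rule out multiple equilibria.

### 4.2 Equilibrium Analysis

We first recall the cases of [1, Theorem 3]. Take identical devices with $C_s>0$, $C_w=0$ and no cap. Let $E(\theta)=C_s/(1-\theta)+C_t/\mu$ for $\theta<1$, and $E(\theta)=\infty$ otherwise. Let $\theta_\infty=\gamma\lambda/(\lambda+\mu)$, and let $\theta^*\in(0,1)$ solve $\theta E(\theta)=\gamma\hat C/\mu$. Case 1 is $E(\theta_\infty)\le\sigma\hat C$, Case 2 is $E(\theta^*)>\sigma\hat C$, and Case 3 is the failure of both.

**Theorem 3.** Suppose that $\bar w<\infty$, or that $C_{s,n}>0$ for all $n$. Then there is exactly one MFE. In the setting of [1, Theorem 3], no parameters satisfy Case 3, and $1-f^*=\min\{\theta^*,\theta_\infty\}$.

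*Proof.* The ratio $U_n(f)/f=\max\{u_0/f,\ \alpha_n/f+\beta_n\}$ is nonincreasing and tends to $\infty$ as $f\downarrow0$. Thus $f\mapsto\Theta(f,(U_n(f))_n)$ is continuous and strictly increasing. It tends to $0$ at $0$ and exceeds $1$ at $1$, so (7) has exactly one solution.

In the setting of [1], we have $\theta^*E(\theta^*)=\theta_\infty\sigma\hat C$. Case 2 is therefore equivalent to $\theta^*<\theta_\infty$. Case 1 is equivalent to $\theta_\infty E(\theta_\infty)\le\theta^*E(\theta^*)$, that is, to $\theta_\infty\le\theta^*$. These two cases are exhaustive. With $\theta=1-f^*$, equation (7) reads $\theta=\min\{\theta_\infty,\ \gamma\hat C/(\mu E(\theta))\}$, whose solution is $\min\{\theta_\infty,\theta^*\}$. ∎

We can now state the main result.

**Theorem 4.** Let Assumption 1 hold.

1) Let $\bar w<\infty$. There are $N_0$ and $C$, depending only on $K$ and $\bar w$, such that for $N\ge N_0$ the finite game has exactly one Nash equilibrium $w^N$. It does not depend on which of the four metrics the devices use. It satisfies
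$$u_n^N=U_n\big(p_n(w^N)\big)\quad\text{for all }n, \tag{8}$$
and
$$\max_n|w_n^N-w_n^*|+\max_n|J_n(w^N)-g_n(w_n^*f^*)|\le C/N. \tag{9}$$

2) Let $\bar w=\infty$, and suppose that $\alpha_n\ge1/K$ and $w_n^*\le K$ for all $n$. For $N\ge N_0(K)$, the finite game has a Nash equilibrium satisfying (8) and (9) with $C=C(K)$. For each $B\ge2K$ and $N\ge N_0(K,B)$, it is the only equilibrium whose rates are all at most $B$. If also $\alpha_n+\beta_n\ge1/K$ for all $n$, it is the only equilibrium for $N\ge N_0(K)$.

*Proof.* See Appendix D. ∎

Part 1 needs no light-load condition. It also allows devices that lie exactly at the boundary between being limited by energy and being limited by the cap. For fixed identical devices with $C_s>0$ and $C_w=0$, part 2 covers all of Case 2 of [1], once $K$ is chosen large. Its last condition then reads $C_s+C_t/\mu>\sigma\hat C$.

Equation (8) involves only quantities that a device can observe. Suppose that device $n$ keeps an estimate $y_n\in[0,1]$ and measures $p_n$ in steady state between updates, under the same separation of time scales as in [1]. Consider the rule
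$$u_n(t)=U_n(y_n(t)),\qquad y_n(t+1)=(1-\varepsilon)y_n(t)+\varepsilon\,p_n(u(t)). \tag{10}$$

**Proposition 1.** Let Assumption 1 hold and let $\bar w<\infty$. There is $\varepsilon_0>0$, depending only on $K$ and $\bar w$, such that for $N\ge N_0$, $0<\varepsilon\le\varepsilon_0$ and every $y(0)\in[0,1]^N$,
$$\frac1N\sum_n|u_n(t)-u_n^N|\le C(1-c\varepsilon)^t .$$

*Proof.* See Appendix E. ∎

## 5 Examples and Analysis

Both examples have identical devices with $\lambda=\mu=\hat C=1$, $\gamma=2$, $C_w=0$ and no cap. For a symmetric profile, the equation $\Theta(\varphi,u)=1$ becomes
$$u=\frac{2\varphi^2}{1-\varphi}. \tag{11}$$

### 5.1 Accuracy of the Mean-Field Equilibrium

Take $C_s=1/2$ and $C_t=3$. Then $\alpha=1/2$ and $\beta=1$, so $f^*=1/2$ and $w^*=1$. By part 2 of Theorem 4, the finite game has a unique equilibrium for large even $N$.

**Proposition 2.** In this example,
$$w_n^N=1-\frac{16}{105N}+o(1/N).$$
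For all large even $N$, the MFE profile violates the energy constraint of every device in the finite system.

*Proof.* See Appendix F. ∎

The order in (9) therefore cannot be improved.

### 5.2 Role of Damping

Take $C_s=2/5$ and $C_t=1/2$. Then $\alpha=2/5$ and $\beta=-3/2$, so $f^*=1/5$ and $u^*=1/10$. By (11), $d\varphi/du=8/9$ at the MFE. The undamped best-response map $u\mapsto U(\varphi(u))$ of [1] has derivative $-4/3$ there. Thus the unique MFE can repel undamped best responses, which is the reason for the step size in (10).

## 6 Conclusion

We have shown that the mean-field AoI game of [1] always has exactly one equilibrium when probing has a cost or the rates are capped, even with device-dependent arrivals and energy parameters. For parameters in fixed ranges and a fixed cap, every sufficiently large finite game has exactly one pure Nash equilibrium. Its distance from the MFE is $O(1/N)$, this order is sharp, and the devices can reach it from local measurements.

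We have not determined the uncapped finite game when some MFE rate is infinite. Nor have we excluded uncapped equilibria with rates that grow with $N$, except under the last condition of Theorem 4. Small populations, an explicit value of $N_0$, and device-dependent service rates also remain open.

## Appendix A: Auxiliary Estimates

Throughout this appendix, Assumption 1 holds and $w\in\mathcal W$.

Let $\mathcal D$ be the convex set of all $x=(x_n)_n$ such that each $x_n$ is a probability vector on $\{I,W,S\}$ and $f(x)\ge0$. A *direction* is a vector $\xi=(\xi_n)_n$ in which each $\xi_n\in\mathbb R^3$ has sum zero. With $|\cdot|$ the $\ell^1$ norm on $\mathbb R^3$, put
$$\|\xi\|=\sum_n|\xi_n|,\qquad |\xi|_n=|\xi_n|+\frac{\|\xi\|}N,\qquad
\langle\xi^1,\dots,\xi^l\rangle_n=\sum_{i=1}^l|\xi^i|_n\prod_{i'\ne i}\frac{\|\xi^{i'}\|}N .$$
The Euclidean norm is $\|\cdot\|_2$.

Index the $3N$ transitions in (1) by $j$, with rates $a_j(x)$ and jumps $v_j$. The generator and the drift are
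$$LG(X)=\sum_ja_j(X)[G(X+v_j)-G(X)],\qquad F(x)=\sum_ja_j(x)v_j .$$
Let $v^m$ be the jump $W\to S$ of device $m$. The generator is affine in $w_m$, with coefficient
$$L_mG(X)=X_{mW}f(X)[G(X+v^m)-G(X)].$$

Let $\Phi_t$ be the flow of $\dot x=F(x)$. Its coordinates satisfy $\dot x_n=x_nQ_n(w_nf(x))$, where $Q_n(k)$ generates the cycle with rates $\lambda_n,k,\mu$. Since $\dot f\ge\mu-(\mu+\gamma\bar w)f$, the set $\mathcal D$ is invariant, and
$$f(\Phi_tx)\ge c\quad\text{for }t\ge1. \tag{12}$$
The flow has the fixed point $\bar x$ given by
$$\bar x_n=\bar r_n\Big(\frac1{\lambda_n},\frac{u_n}\varphi,\frac1\mu\Big),\qquad \bar r_n=\frac1{\sigma_n+u_n/\varphi}.$$
It satisfies $f(\bar x)=\varphi$, and all its entries are at least $c$.

We also need a fact about one device. Define a symmetric weight by
$$d_n(q,q)=0,\qquad d_n(I,W)=d_n(I,S)=1,\qquad d_n(W,S)=1+\frac{\mu}{2\lambda_n}.$$
Let two copies of the device move separately until they meet, and together afterwards. Whatever the current rate $k\ge0$ of $W\to S$, the drifts of $d_n$ at $\{I,W\}$, $\{I,S\}$ and $\{W,S\}$ are
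$$-\lambda_n,\qquad-\mu/2,\qquad-k\,d_n(W,S)-\mu^2/(2\lambda_n). \tag{13}$$
Each is at most $-c\,d_n$. Consequently, zero-sum solutions of $\dot\xi_n=\xi_nQ_n(k(t))$ satisfy
$$|\xi_n(t)|\le Ce^{-c(t-s)}|\xi_n(s)|,\qquad t\ge s. \tag{14}$$

**Lemma 3.** For $x\in\mathcal D$, $t\ge0$, all $n$ and $l=1,2,3$,
$$|D^l\Phi_t(x)[\xi^1,\dots,\xi^l]|_n\le Ce^{-ct}\langle\xi^1,\dots,\xi^l\rangle_n. \tag{15}$$
In particular, $|\Phi_tx-\bar x|_n\le Ce^{-ct}$, and
$$\|D^l\Phi_t(x)[\xi^1,\dots,\xi^l]\|\le Ce^{-ct}N^{1-l}\prod_i\|\xi^i\|. \tag{16}$$

*Proof. Step 1: global stability.* Put
$$z_n=\bar x_{nW}-x_{nW},\qquad i_n=x_{nI}-\bar x_{nI},\qquad y_n=w_nfx_{nW}-\bar r_n .$$
Along the flow, for $f>0$,
$$\dot z_n=y_n-\lambda_ni_n,\qquad \frac{di_n}{dt}=\mu z_n-(\lambda_n+\mu)i_n,$$
$$w_nz_n=-\frac{y_n}f-\bar r_n\Big(\frac1f-\frac1\varphi\Big),\qquad
\sum_ny_n=-M\big(\dot f+\mu(f-\varphi)\big). \tag{17}$$
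Define
$$V=\sum_n\frac{w_n}{2\bar r_n}\Big(z_n^2+\frac{\lambda_n}\mu i_n^2\Big)+M\Big(\frac f\varphi-1-\log\frac f\varphi\Big).$$
In $\dot V$ the terms $z_ni_n$ cancel. By (17), so do the terms containing $\dot f$. What remains is
$$\dot V=-\sum_n\frac{y_n^2}{\bar r_nf}-\sum_n\frac{w_n\lambda_n(\lambda_n+\mu)}{\bar r_n\mu}\,i_n^2-\frac{\mu M(f-\varphi)^2}{f\varphi}.$$
Where $f\ge c$, the function $V$ is comparable to $\|x-\bar x\|_2^2$, and (17) gives $z_n^2\le C(y_n^2+(f-\varphi)^2)$. Hence $\dot V\le-cV$ there. With (12), this gives
$$\|\Phi_tx-\bar x\|_2\le C\sqrt N\,e^{-ct}. \tag{18}$$

*Step 2: the first derivative.* Let $V_2$ be the quadratic part of $V$ at $\bar x$. It is comparable to $\|\cdot\|_2^2$. Taking second-order terms in $\dot V\le-cV$ shows that $\dot V_2\le-cV_2$ along $\dot\xi=DF(\bar x)\xi$.

The drift is quadratic, and
$$|(D^2F[\xi,\zeta])_n|\le\frac CN\big(|\xi_n|\,\|\zeta\|+|\zeta_n|\,\|\xi\|\big). \tag{19}$$
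By (18) and (19), $DF(\Phi_tx)-DF(\bar x)$ has Euclidean operator norm at most $Ce^{-ct}$. Thus $\dot V_2\le(-c+Ce^{-ct})V_2$ along the variational equation
$$\dot\xi_n=\xi_nQ_n(w_nf)+w_nx_{nW}\,Df[\xi]\,(0,-1,1). \tag{20}$$
Its propagator from $s$ to $t$ therefore has Euclidean norm at most $Ce^{-c(t-s)}$.

Let $\xi^0$ solve (20) without its last term, with $\xi^0(0)=\xi(0)$. By (14), $\|\xi^0(t)\|\le Ce^{-ct}\|\xi(0)\|$. The difference $\xi-\xi^0$ starts at zero and solves (20) with an added forcing. That forcing is at most $Ce^{-ct}\|\xi(0)\|/N$ at each device. Hence
$$\|\xi(t)-\xi^0(t)\|_2\le Ce^{-ct}\|\xi(0)\|/\sqrt N .$$
It follows that $\|\xi(t)\|\le Ce^{-ct}\|\xi(0)\|$ and $|Df[\xi(t)]|\le Ce^{-ct}\|\xi(0)\|/N$. Inserting this in (20) and using (14) proves (15) for $l=1$.

*Step 3: higher derivatives.* Variation of constants gives
$$D^2\Phi_t(x)[\xi,\zeta]=\int_0^tD\Phi_{t-s}(\Phi_sx)\Big[D^2F\big[D\Phi_s(x)\xi,\,D\Phi_s(x)\zeta\big]\Big]ds .$$
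By (19), $|D^2F[\xi,\zeta]|_n\le C\langle\xi,\zeta\rangle_n$, which proves the case $l=2$. For $l=3$, the forcing consists of three terms of the form $D^2F[D^2\Phi_s[\xi^1,\xi^2],D\Phi_s\xi^3]$. By the cases $l=1,2$, each has $|\cdot|_n$ norm at most $Ce^{-cs}\langle\xi^1,\xi^2,\xi^3\rangle_n$. This proves (15).

Summing (15) over $n$ gives (16). Integrating the case $l=1$ along the segment from $\bar x$ to $x$ gives the remaining bound. ∎

For a smooth function $G$ on $\mathcal D$, define
$$H_G(x)=\int_0^\infty\big(G(\Phi_tx)-G(\bar x)\big)dt,\qquad\text{so that}\qquad DH_G[F]=G(\bar x)-G. \tag{21}$$
Call a function $\Gamma$ *macroscopic* if $|D^l\Gamma[\xi^1,\dots,\xi^l]|\le C\prod_i(\|\xi^i\|/N)$ on $\mathcal D$ for $l=0,1,2$.

**Lemma 4.** Let $\Gamma$ be macroscopic, and let $G(x)=x_{nq}\Gamma(x)$ or $G=\Gamma$. Then
$$LH_G=G(\bar x)-G+O(1/N),\qquad \pi(G)=G(\bar x)+O(1/N).$$

*Proof.* In both cases $|DG[\xi]|\le C|\xi|_n$ and $|D^2G[\xi,\xi]|\le C\langle\xi,\xi\rangle_n$. By (15) and the chain rule, $|D^2H_G[\xi,\xi]|\le C\langle\xi,\xi\rangle_n$. Now $\langle v_j,v_j\rangle_n$ is $O(1/N)$ for the three transitions of device $n$, and $O(1/N^2)$ for the others. Taylor's formula gives $LH_G=DH_G[F]+O(1/N)$. Use (21) and $\pi(LH_G)=0$. ∎

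For a function on the state space, let $\operatorname{Lip}G=\max_{X\ne Y}|G(X)-G(Y)|/\|X-Y\|$. Note that $\operatorname{Lip}G\le\max|G|$. The symbol $(\partial_m\pi)(G)$ denotes the derivative of $\pi(G)$ with $G$ held fixed.

**Lemma 5.** For every $G$ and $m$,
$$|(\partial_m\pi)(G)|+|(\partial_m^2\pi)(G)|\le C\operatorname{Lip}G .$$

*Proof. Step 1: a coupling.* Run two copies $X,Y$ of the chain. Transition $j$ occurs in both at rate $\min\{a_j(X),a_j(Y)\}$, and in one copy at the excess rate. Call the joint generator $\mathcal L$. Put
$$d=\sum_nd_n(X_n,Y_n),\qquad \Xi_t(x,y)=\sum_n\big((\Phi_tx)_{nS}-(\Phi_ty)_{nS}\big).$$
Then $d$ is comparable to $\|X-Y\|$, and $|\Xi_0|\le d$. Assume $X\ne Y$, so that $d\ge1$.

Only one-sided jumps change $d$, and each changes it by at most $C$. Devices on which the copies agree make such jumps at total rate at most $C|\Xi_0|$. The total one-sided rate is thus at most $Cd$. By (13), $\mathcal Ld\le-cd+C|\Xi_0|$, and hence
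$$\mathcal L(d^2)\le-cd^2+C\,\Xi_0^2+Cd. \tag{22}$$

Let $P(x,y)=\int_0^\infty\Xi_t(x,y)^2dt$. By (16), $0\le P(X,Y)\le Cd^2$. The first-order Taylor terms in $\mathcal LP$ add up to the derivative of $P$ along the two flows, which is $-\Xi_0^2$.

We bound the remainders with (16). On the segment of any jump, $\Xi_t$ is $O(e^{-ct}d)$ and its second derivative is $O(e^{-ct}/N)$. Its first derivative is $O(e^{-ct})$ for a one-sided jump and $O(e^{-ct}d/N)$ for a common jump. Since $d\le CN$, a one-sided jump has remainder $O(1)$, and a common jump has remainder $O(d/N)$. Their total rates are $O(d)$ and $O(N)$. Therefore
$$\mathcal LP\le-\Xi_0^2+Cd .$$
By (22), adding a sufficiently large multiple of $P$ to $d^2$ gives a function $\Lambda$ with
$$d^2\le\Lambda\le Cd^2,\qquad \mathcal L\Lambda\le-c_1d^2+C_1d .$$

*Step 2: small distances.* Some jump of rate at least $c_2$ lowers $d$ by at least $c_2$. Indeed, take $I\to W$ at a pair $\{I,W\}$, and $S\to I$ at either of the other two pairs. All jumps that change $d$ have total rate at most $C_2d$. Thus, for $\kappa>0$,
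$$\mathcal L(1-e^{-\kappa d})\le e^{-\kappa d}\big[C_2d-c_2(e^{\kappa c_2}-1)\big].$$
Set $d_*=2(C_1+C_2)/c_1$, and choose $\kappa$ so that $c_2(e^{\kappa c_2}-1)\ge(C_1+C_2)d_*$. Let
$$\tilde\Lambda=\Lambda+e^{\kappa d_*}(1-e^{-\kappa d}).$$
The added term has drift at most $-C_1d$ when $d\le d_*$, and at most $C_2d$ when $d>d_*$. In both cases $\mathcal L\tilde\Lambda\le-c_1d^2/2$. Also $d^2\le\tilde\Lambda\le Cd^2$, and the copies stay together once they agree. Hence
$$\mathbb E\|X_t-Y_t\|\le Ce^{-ct}\|X_0-Y_0\|. \tag{23}$$

*Step 3: differentiation.* The function $h(X)=\int_0^\infty(\mathbb E_XG(X_t)-\pi(G))\,dt$ solves $Lh=\pi(G)-G$. By (23), $\operatorname{Lip}h\le C\operatorname{Lip}G$. Differentiate $\pi L=0$ once and twice, and apply the results to $h$:
$$(\partial_m\pi)(G)=\pi(L_mh),\qquad(\partial_m^2\pi)(G)=2(\partial_m\pi)(L_mh).$$
Since $\max|L_mh|\le C\operatorname{Lip}G$, the first identity bounds the first derivative. Applying that bound to $L_mh$ bounds the second. ∎

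## Appendix B: Proof of Theorem 1

Fix $n$, and let $\ell(z)$ be either indicator in (4). Let $\hat L$ be the generator of $(Z_t,X_t)$ killed at $\dagger$, and put $\tau=(-\hat L)^{-1}\ell$. The corresponding expectation in (4) is $\pi(\tau)$, where $\tau$ is evaluated at the initial mark $I$, $W^\circ$ or $S^\circ$. By Lemma 1, $(-\hat L)^{-1}$ has supremum operator norm at most $C$.

*Step 1: the value.* Let $A(k)$ be the $5\times5$ killed generator of the marks. For $x\in\mathcal D$, let $\Pi_{s,t}(x)$ be its propagator when $k(t)=w_nf(\Phi_tx)$. By (12), absorption has probability at least $c$ in every unit interval after time $1$. Hence $\Pi_{s,t}$ has norm at most $Ce^{-c(t-s)}$. Define
$$\Gamma(x)=\int_0^\infty\Pi_{0,t}(x)\,\ell\,dt\in\mathbb R^5 .$$
By (16), $k(t)$ is a macroscopic function of $x$, uniformly in $t$. Duhamel's formula bounds the $l$-th derivative of $\Pi_{0,t}$, for $l\le2$, by $C(1+t)^2e^{-ct}\prod_i(\|\xi^i\|/N)$. Thus every component $\Gamma_z$ is macroscopic. The flow property gives
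$$A(w_nf(x))\,\Gamma(x)+D\Gamma(x)[F(x)]=-\ell .$$

Apply $\hat L$ to $(z,X)\mapsto\Gamma_z(X)$. Each jump of another device has Taylor remainder $O(1/N^2)$. The change of $X$ in a jump of device $n$, and that device's contribution to $D\Gamma[F]$, have effect $O(1/N)$. So $\hat L\Gamma=-\ell+O(1/N)$, and therefore $\tau(z,X)=\Gamma_z(X)+O(1/N)$. Lemma 4 now gives
$$\pi(\tau)=\bar x_{nI}\Gamma_I(\bar x)+\bar x_{nW}\Gamma_{W^\circ}(\bar x)+\bar x_{nS}\Gamma_{S^\circ}(\bar x)+O(1/N),\qquad r_n=\bar r_n+O(1/N).$$
The leading terms are the quantities in (4) for a device with the constant rate $k=w_n\varphi$. This proves the first bound.

*Step 2: the derivative.* The operator $\hat L$ is affine in $w_n$, with a coefficient of norm at most $2$. Differentiating its inverse shows that $\tau$, $\partial_n\tau$ and $\partial_n^2\tau$ are bounded by $C$. By Lemma 5, the first two $w_n$-derivatives of $\pi(\tau)$ and of $r_n=\mu\pi(X_{nS})$ are bounded. Since $r_n\ge c$, equation (4) gives $|\partial_n^2J_n|\le C$.

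Apply these bounds on a slightly larger box, and increase $w_n$ by $\delta=N^{-1/2}$. By Taylor's formula, the change of $J_n$ is $\delta\,\partial_nJ_n+O(1/N)$. By Step 1 and (6), it is also $\delta\varphi g_n'(w_n\varphi)+O(1/N)$. Hence
$$\partial_nJ_n=\varphi\,g_n'(w_n\varphi)+O(N^{-1/2}).$$
The first term is at most $-c$, because all its arguments range over a compact set on which it is negative. ∎

## Appendix C: Proof of Theorem 2

We first show that
$$\sum_{n,q}\big|\partial_m\pi(X_{nq})-\partial_m\bar x_{nq}\big|\le C/N,\qquad \|\partial_m\bar x\|\le C. \tag{24}$$
Let $G(x)=\sum_{n,q}b_{nq}x_{nq}$ with arbitrary $|b_{nq}|\le1$, and let $H=H_G$. By (16),
$$|D^lH[\xi^1,\dots,\xi^l]|\le CN^{1-l}\prod_i\|\xi^i\|,\qquad l=1,2,3. \tag{25}$$
Write $R=LH-DH[F]=\sum_ja_j\rho_j$, where
$$\rho_j(X)=\int_0^1(1-s)\,D^2H(X+sv_j)[v_j,v_j]\,ds .$$
On the states where $a_j>0$, (25) gives $|\rho_j|\le C/N$ and $\operatorname{Lip}\rho_j\le C/N^2$. Also $\sum_j|a_j(X)-a_j(Y)|\le C\|X-Y\|$. Split each rate into $\min\{a_j(X),a_j(Y)\}$ and its excess. The two parts together give
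$$\operatorname{Lip}R\le C/N .$$

By (21), $G=G(\bar x)-LH+R$. Hold all functions in this identity fixed and apply $\partial_m\pi$. Since $(\partial_m\pi)L=-\pi L_m$, Lemma 5 yields
$$(\partial_m\pi)(G)=\pi(L_mH)+O(1/N).$$
By (25), $L_mH=X_{mW}\Gamma(X)+O(1/N)$, where $\Gamma=f\,DH[v^m]$ is macroscopic. Lemma 4 then gives
$$(\partial_m\pi)(G)=\bar x_{mW}\,\varphi\,DH(\bar x)[v^m]+O(1/N). \tag{26}$$

Differentiating (21) in $x$ at $\bar x$ gives $DH(\bar x)[DF(\bar x)\xi]=-G(\xi)$. Differentiating $F(\bar x)=0$ in $w_m$ gives $DF(\bar x)\partial_m\bar x=-\bar x_{mW}\varphi\,v^m$. The leading term in (26) therefore equals $G(\partial_m\bar x)$, and it is bounded by (25). Taking the supremum over the coefficients $b_{nq}$ proves (24).

By (3) and the definition of $\bar x$,
$$\eta_n=\frac\mu{w_n}\left(\frac{\pi(X_{nS})}{\pi(X_{nW})}-\frac{\bar x_{nS}}{\bar x_{nW}}\right).$$
Lemma 4 gives $\pi(X_{nq})=\bar x_{nq}+O(1/N)$. For large $N$ both denominators are at least $c$, so $|\eta_n|\le C/N$. Differentiating the last display gives
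$$|\partial_m\eta_n|\le C\sum_q\big|\partial_m\pi(X_{nq})-\partial_m\bar x_{nq}\big|+\frac CN|\partial_m\bar x_n|+\frac CN\mathbf 1\{n=m\}.$$
Sum over $n$ and use (24). ∎

## Appendix D: Proof of Theorem 4

Steps 1–3 prove part 1, and Step 4 proves part 2.

*Step 1: reduction to a box.* Define $w^\circ$ by $1/w^\circ=\max\{u_0,\max_n(\alpha_n+|\beta_n|)\}$. Then $c\le w^\circ\le\bar w$. By Lemma 2, this rate is feasible for every device against every profile of the others. By Lemma 1, it gives an objective of at most some $C_0=C_0(K,\bar w)$.

Choose $\underline w>0$, depending only on $K$ and $\bar w$, with $\underline w\le\min\{w^\circ,1/(2C_0)\}$. By Lemma 1, every rate below $\underline w$ is strictly worse than $w^\circ$. The equilibria of the game are thus exactly those of its restriction to $\mathcal W=[\underline w,\bar w]^N$.

*Step 2: characterization and existence.* On this box, $J_n$ is strictly increasing in $u_n$ by Theorem 1. By (6) and Theorem 2, $\partial_np_n=O(1/N)$. Hence $u_n-\alpha_n-\beta_np_n$ is strictly increasing in $u_n$ for large $N$. It is nonnegative at $u_n=1/w^\circ$.

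The unique best response is therefore the smallest feasible $u_n\ge u_0$. This value is characterized by $u_n=U_n(p_n(u))$, so the equilibria are exactly the solutions of (8) in the box. The map $u\mapsto(U_n(p_n(u)))_n$ is continuous and sends $[u_0,1/\underline w]^N$ into itself. Brouwer's theorem gives a solution. Equation (8) does not involve the metrics.

*Step 3: uniqueness and accuracy.* For $f\in[\varphi_0/4,2]$ and $\eta\in\mathbb R^N$, put
$$\Psi(f,\eta)=\Theta\big(f,(U_n(f+\eta_n))_n\big).$$
By (5),
$$|\Psi(f,\eta)-\Psi(f,\eta')|\le C\|\eta-\eta'\|_1/N. \tag{27}$$
Suppose that $\max_n|\eta_n|\le C/N$. Since $\alpha_n\ge0$, the function
$$\frac{U_n(f+\eta_n)}f=\max\Big\{\frac{u_0}f,\ \frac{\alpha_n+\beta_n\eta_n}f+\beta_n\Big\}$$
has slope between $-C$ and $C/N$. Hence, for large $N$ and $f\ne f'$,
$$\frac12\le\frac{\Psi(f,\eta)-\Psi(f',\eta)}{f-f'}\le C. \tag{28}$$

Consider two triples $(u,f,\eta)$ and $(u',f',\eta')$, each satisfying
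$$u_n=U_n(f+\eta_n),\qquad\Psi(f,\eta)=1,\qquad\max_n|\eta_n|\le C/N .$$
By (27) and (28),
$$|f-f'|\le\frac CN\|\eta-\eta'\|_1,\qquad
|u_n-u_n'|\le C|\eta_n-\eta_n'|+\frac CN\|\eta-\eta'\|_1. \tag{29}$$

Every equilibrium $u$ gives such a triple, namely $(u,\varphi(u),\eta(u))$. For two equilibria, sum (29) over $n$ and apply Theorem 2 along the segment between them:
$$\|u-u'\|_1\le C\|\eta(u)-\eta(u')\|_1\le\frac CN\|u-u'\|_1 .$$
For large $N$ this forces $u=u'$.

The MFE lies in the box and gives the triple $(u^*,f^*,0)$. By (29), $|\varphi(u^N)-f^*|+|u_n^N-u_n^*|\le C/N$. Together with Theorem 1, this proves (9).

*Step 4: removal of the cap.* Under the hypotheses of part 2, $u_n^*=\alpha_n+\beta_nf^*\ge1/K$. Imposing the cap $2K$ therefore leaves the MFE unchanged. Let $w=w^N$ be the equilibrium of that capped game, and let $\varphi=\varphi(w)=f^*+O(1/N)$. We show that every deviation $w_n'>2K$ is infeasible. Primes refer to the system after the deviation, and no constant below depends on $w_n'$. By (3) and Lemma 1,
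$$c\le r_n'=w_n'\,\pi'(X_{nW}f)\le\mu. \tag{30}$$

Let $G=(f-\varphi)^2$, and form $H=H_G$ with the flow for $w$. Lemma 4 gives $LH=-G+O(1/N)$, and (16) gives $|L_nH|\le CX_{nW}f/N$. Since $L'=L+(w_n'-w_n)L_n$ and $\pi'(L'H)=0$, the bound (30) yields
$$\pi'(G)\le C/N .$$
Next apply $\pi'L'=0$ to $X_{nS}G(X)$. Each jump changes $G$ by $O(|f-\varphi|/N+1/N^2)$. With (30), this gives
$$w_n'\,\pi'(X_{nW}fG)\le\mu\,\pi'(G)+C\pi'(|f-\varphi|)+C/N\le CN^{-1/2}.$$
We have $f-\varphi\le f|f-\varphi|/\varphi$. By the Cauchy–Schwarz inequality and (30),
$$w_n'\,\pi'\big(X_{nW}(f-\varphi)\big)\le CN^{-1/4}.$$
Dividing by $w_n'\pi'(X_{nW})\ge r_n'\ge c$ gives $0\le p_n'\le f^*+CN^{-1/4}$. Consequently, for large $N$,
$$\alpha_n+\beta_np_n'\ge\min\{\alpha_n,\ \alpha_n+\beta_nf^*\}-CN^{-1/4}>\frac1{2K}>u_n' .$$
By Lemma 2 the deviation is infeasible. Thus $w^N$ is an equilibrium without the cap. Since $u_n^N>1/(2K)$ for large $N$, equation (8) also holds with $u_0=0$.

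An uncapped equilibrium with all rates at most $B$ is an equilibrium of the game with cap $B$. Part 1 then shows that it equals $w^N$. Finally, if also $\alpha_n+\beta_n\ge1/K$, Lemma 2 shows that every feasible rate is at most $K$. Taking $B=2K$ gives uniqueness among all profiles. ∎

## Appendix E: Proof of Proposition 1

The estimates stay in $[0,1]$, so every profile in (10) lies in the box of Appendix D. For large $N$, Theorem 2 and (6) give $p_n\ge3\varphi_0/4$. After at most $C/\varepsilon$ steps, all estimates are and remain at least $\varphi_0/2$.

Write $f^N=\varphi(u^N)$ and $\eta^N=\eta(u^N)$, and put
$$\delta_n=y_n-p_n(u^N),\qquad m=\frac1N\sum_n\delta_n,\qquad s=\frac1N\sum_n|\delta_n-m| .$$
One step of (10) gives
$$\delta_n^+=(1-\varepsilon)\delta_n+\varepsilon\big(\varphi(u)-f^N\big)+\varepsilon\big(\eta_n(u)-\eta_n^N\big).$$
By Theorem 2, the average of $|\eta_n(u)-\eta_n^N|$ is at most $C(|m|+s)/N$. With $f=f^N+m\in[\varphi_0/4,2]$, we obtain
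$$s^+\le(1-\varepsilon)s+\frac{C\varepsilon}N(|m|+s),\qquad
m^+=m-\varepsilon\big(f-\varphi(u)\big)+O\Big(\frac\varepsilon N(|m|+s)\Big).$$

Since $y_n=f+\eta_n^N+(\delta_n-m)$, equations (27) and (28) give
$$\Theta(f,u)-1=\Psi(f,\eta^N)-\Psi(f^N,\eta^N)+O(s)=\kappa m+O(s),\qquad\kappa\in[1/2,C].$$
The slope of $\Theta(\cdot,u)$ lies in $[1,C]$, and $\Theta(\varphi(u),u)=1$. Hence $f-\varphi(u)=\kappa'm+O(s)$ with $\kappa'\in[c,C]$. For small $\varepsilon$ and large $N$, it follows that
$$|m^+|\le(1-c\varepsilon)|m|+C_3\,\varepsilon s .$$
Therefore $|m|+2C_3s$ contracts by a factor $1-c\varepsilon$ for large $N$, after decreasing $c$. This quantity bounds $N^{-1}\|u-u^N\|_1$ up to a constant. The first $C/\varepsilon$ steps change only the prefactor. ∎

## Appendix F: Proof of Proposition 2

First let every device use $w=1$. We compute second moments as in the refined approximation of [12]. Write the fractions of devices in $I$ and $S$ as $1/4+i$ and $1/4+s$. The waiting fraction is $\nu=1/2-i-s$, and $f=1/2-2s$. The pair $(i,s)$ is a Markov chain with drift
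$$\Big(s-i,\ \ -\tfrac12i-\tfrac52s+2s(i+s)\Big).$$
By Lemma 4, $\pi(i)$, $\pi(s)$ and $\pi(i^2+s^2)$ are $O(1/N)$.

Apply Lemma 3 at states where all $x_n$ agree. It shows that the two-dimensional flow contracts exponentially and that its second derivative decays exponentially. For $G=(i^2+s^2)^2$, the Hessian of $H_G$ in $(i,s)$ is therefore $O(i^2+s^2)$. Taylor's formula and $\pi(LH_G)=0$ give
$$\pi(G)\le\frac CN\big(\pi(i^2+s^2)+N^{-2}\big)=O(N^{-2}).$$
All third moments are thus $O(N^{-3/2})$.

Put $m_{ii}=N\pi(i^2)$, $m_{ss}=N\pi(s^2)$ and $m_{is}=N\pi(is)$. Each of the three transition types has mean total rate $N/4+O(1)$. Stationarity of $i^2$, $s^2$ and $is$ gives, up to $o(1)$,
$$m_{ii}-m_{is}=\tfrac14,\qquad m_{is}+5m_{ss}=\tfrac12,\qquad m_{ss}-\tfrac72m_{is}-\tfrac12m_{ii}=\tfrac14 .$$
Hence $m_{ss}\to19/168$ and $m_{is}\to-11/168$. By symmetry $p_n=\pi(\nu f)/\pi(\nu)$, so
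$$p_n-\pi(f)=\frac{\operatorname{Cov}(\nu,f)}{\pi(\nu)}=\frac{4(m_{ss}+m_{is})}N+o(1/N)=\frac4{21N}+o(1/N).$$
By (3), $\Theta(p_n,u)=1+p_n-\pi(f)$. Since $\partial\Theta/\partial f=3/2$ at $f=1/2$, we obtain
$$\eta_n=\frac8{63N}+o(1/N).$$
Thus $\alpha+\beta p_n=1+\eta_n>1$ for large $N$, and the MFE profile is infeasible by Lemma 2.

The equilibrium is symmetric because it is unique. By (9), Theorem 2 and symmetry, each $\eta_n$ changes by $O(N^{-2})$ between the MFE and the equilibrium. By (11), $d\varphi/du=1/6$ at $u=1$. Equation (8) therefore gives
$$u_n^N-1=\frac{u_n^N-1}6+\frac8{63N}+o(1/N).$$
So $u_n^N=1+16/(105N)+o(1/N)$, and the claim follows from $w_n^N=1/u_n^N$. ∎
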